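# Sublogarithmic Approximation of Point Probe Decision Trees for Models with a Common Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A library of $k$ geometric models is divided into concept classes, and the class of an unknown model must be found by asking whether chosen points lie in it. Arkin, Goodrich, Mitchell, Mount, Piatko and Skiena approximated the minimum height of a decision tree for this task within $O(\log k)$. They asked whether this factor can be improved, and they singled out the case of non-degenerate models with a common point. We study that case, taking the common point to be interior. For convex polytopes in fixed dimension, each described by at most $\sigma$ bits, we obtain the factor $O(\log\sigma)$ in polynomial time. This is $O(\log\log k)$ for descriptions of polylogarithmic length. For simple polygons with at most $s$ sides we obtain $O(\sqrt{\log k}+\log s)$. Under Gap-ETH, for $\sigma$ and $s$ between $\lg^3k$ and $k^{1/(\lg\lg k)^6}$, the first factor is optimal up to a constant and the second up to $O((\log\log k)^2)$, already for two classes in the plane. Under ETH, no polynomial-time algorithm finds an optimal tree.

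## 1 Introduction

A model-based recognition system holds a *library* of $k$ shapes, or *models*, each labeled with a *concept class*. One model appears in an image, in a known position. The system inspects the image by *probes*, each of which reveals whether one point lies in the model, and it must name the model's class. A probing strategy is a binary decision tree, and its worst-case cost is the height of the tree.

Suppose, for example, that the models are outlines of machine parts, labeled by the bin in which each belongs, and that every outline covers the center of the image. If no two outlines share a piece of boundary, then $\lceil\lg k\rceil$ probes identify the part itself [4]. Naming its bin may take only a handful of probes. The difficulty is to find that handful.

Arkin et al. [3] introduced this problem and approximated the optimal height within $O(\log k)$. They asked whether a smaller factor is achievable in polynomial time, and how their results extend to higher dimensions. They also asked whether an optimal tree can be found in polynomial time for two classes of non-degenerate, possibly convex, models with a common point. In that case a factor of $O(\log k)$ says nothing, because a tree that ignores the classes already achieves it.

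In this paper we answer the last question, and the first two for non-degenerate libraries with a common interior point. The best factor turns out to depend on convexity and on the complexity of a single model.

### Main Results

Call a library *centered* if the interiors of its models have a common point. Our results concern centered, non-degenerate libraries. The algorithms are deterministic and allow any number of classes. The lower bounds use two classes in the plane.

- For convex polytopes in any fixed dimension, each described by at most $\sigma$ bits, a tree of height $O(\log\sigma)$ times the optimum can be built in polynomial time (Theorem 2.2).
- For simple polygons with at most $s$ sides, the factor $O(\sqrt{\log k}+\log s)$ can be achieved in polynomial time (Theorem 3.1).
- Under Gap-ETH, no polynomial-time algorithm achieves $o(\log\sigma)$ for convex polygons when $\lg^3k\le\sigma\le k^{1/(\lg\lg k)^6}$ (Theorem 4.4). None achieves $o(\sqrt{\log k}/(\log\log k)^2)$ for star-shaped polygons with at most $\sqrt{\lg k}$ sides and $O(\log k)$-bit coordinates (Theorem 4.6).
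- Under ETH, for convex polygons of unrestricted complexity, no polynomial-time algorithm distinguishes optimal height $(\log\log k)^{O(1)}$ from optimal height at least $(1-\varepsilon)\lg k$ (Corollary 4.5).

### Motivation

In a typical library the models are numerous, while each has a short description. When descriptions have polylogarithmic length, our results improve the factor for convex models from $O(\log k)$ to $O(\log\log k)$. They also show that, under Gap-ETH, the factor for star-shaped models stays near $\sqrt{\log k}$.

The reason for this gap is geometric. Both algorithms replace an unknown optimal probe by a stand-in from a small set, and the stand-in gives the wrong answer on a few models. For convex models, a few extra probes detect every such error when it occurs. A detected error is useful, because it leaves few candidates. Without convexity, a thin notch can pass unnoticed.

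### Relation with previous work

For arbitrary tests, the minimum height can be approximated within a logarithmic factor [3, 4, 9, 22], and no better unless P = NP [18]. Bshouty and Makhoul [8] bound the factor by a density parameter in the identification problem. Li, Liang and Mussmann [19] combine greedy and exhaustive search for the average-case problem, in subexponential time. The method of Brönnimann and Goodrich [7] improves the stabbing step of [3], but its factor grows linearly with the VC-dimension, which is $\Omega(s)$ for $s$-gons. We know of no earlier $o(\log k)$ factor for the libraries considered here.

Our algorithms use random-sampling ideas of Clarkson [10] in greedy form. Exhaustive search over a net of candidates was used for coverage problems by Badanidiyuru, Kleinberg and Lee [5]. Counting pairs of models from different classes comes from [9, 13]. Kane, Lovett, Moran and Zhang [16] use auxiliary queries to infer unasked answers, as our compound probes do.

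Our lower bounds pass through a covering problem, as in [3, 17]. Describing its elements by short hashed lists follows work on parameterized set cover, where Guruswami and Ren [14] and Lin and Zheng [20] obtain nearly logarithmic hardness. We need the additional property that each element is a polygon with few sides. Lemma 4.2 is a subsampling statement in the tradition of [1, 6], proved in the style of Alon and Krivelevich [2].

### Definitions and Notation

The library $S$ consists of $k$ distinct closed polygons or polytopes with rational coordinates. It is *non-degenerate* if no two boundaries in $\mathbb R^d$ share a set of dimension $d-1$. We write $\sigma$ for an upper bound on the number of bits describing one model, by its vertices in the plane or by its facet inequalities. Since the models are distinct, $\lg k=O(\sigma)$.

A set $T\subseteq S$ is *pure* if its models belong to at most one class. A decision tree for $T$ may probe any points, and the models reaching each leaf must form a pure set. The least height of such a tree is $\mathrm{opt}(T)$. Clearly $\mathrm{opt}(T')\le\mathrm{opt}(T)$ for $T'\subseteq T$.

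All points in one face of the arrangement of the facet hyperplanes give the same probe. We fix a set $P$ of one point per face. It has polynomial size in fixed dimension, and some optimal tree uses only points of $P$.

We use the following *greedy net* twice. Suppose each of $N$ subsets of a weighted set carries more than a $1/r$ fraction of the weight. Then some element lies in more than a $1/r$ fraction of these subsets. Repeated greedy choice therefore finds $O(r\log 2N)$ elements that meet them all.

## 2 The Convex Case

We first recall the tree that ignores the classes. It does not require convexity.

**Lemma 2.1** ([4]) *For a centered, non-degenerate library, a tree of height at most $\lceil\lg k\rceil$ can be built in polynomial time.*

**Proof.** Let $T\subseteq S$ with $|T|\ge2$. Move along a generic ray from a common interior point. By non-degeneracy, the number of models of $T$ containing the moving point goes from $|T|$ to $0$ in unit steps. Hence some point of $P$ lies in exactly $\lceil|T|/2\rceil$ of them. Probe there and recurse. □

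The main result of this section is the following.

**Theorem 2.2** *Let $S$ be a centered, non-degenerate library of convex polytopes in $\mathbb R^d$, with $d$ fixed, each described by at most $\sigma$ bits. A decision tree of height $O(\log\sigma)\cdot\mathrm{opt}(S)$ can be built in polynomial time.*

### 2.1 The Framework

Constants in this section may depend on $d$. Every vertex of the arrangement has $O(\sigma)$ bits. Averaging $d+1$ affinely independent vertices of $\bigcap S$ gives a common interior point with $O(\sigma)$ bits, which we take as the origin. Each model then has the form
$$M=\{x:\langle a,x\rangle\le1\text{ for all }a\in F(M)\},$$
where $F(M)$ consists of at most $\sigma$ vectors of $O(\sigma)$ bits.

Enclose the models in a box with $O(\sigma)$-bit coordinates, and add its facet hyperplanes to the arrangement. Probes outside the box are useless, so we discard them. Let $V$ be the set of arrangement vertices in the box. We choose each point of $P$ as an average of at most $d+1$ such vertices, so it has $O(\sigma)$ bits.

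For $(x,z)\in\mathbb R^d\times\mathbb R$ define
$$U_M(x,z)=\max_{a\in F(M)}\langle a,x\rangle-z .$$
This function is subadditive and positively homogeneous, and $p\in M$ if and only if $U_M(p,1)\le0$. More generally, for $z>0$ and $\theta\ge0$,
$$U_M(x,z)\le\theta\iff x/(z+\theta)\in M .$$
Thus one probe compares $U_M(x,z)$ with a threshold.

Define the *level* $L_M(w)$ to be $\lceil\lg U_M(w)\rceil$ if $U_M(w)>0$, and $-\infty$ otherwise. If $w=(x,z)$ has $O(\sigma)$ bits and $z>0$, there are only $O(\sigma)$ possible levels. Binary search finds the level with $O(\log\sigma)$ probes.

Put $\eta=1/(2d+2)$. A *frame* is a tuple $W=(w_0,\dots,w_j)$ with $j\le d$ and $w_i=b_i(v_i,1)$, where $v_i\in V$ and $b_i>0$ has $O(\sigma)$ bits. The frame *fits* a point $p$ if
$$p=\sum_i\beta_iv_i,\qquad \sum_i\beta_i=1,\qquad \beta_i\le b_i\le(1+\eta)\beta_i$$
for some numbers $\beta_i$.

Let $w_*=\sum_iw_i$. The *compound probe* at $W$ finds the levels of $w_0,\dots,w_j,w_*$, using $O(\log\sigma)$ probes. It returns

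- *Hit*, if $L_M(w_i)=-\infty$ for all $i$;
- *Miss*, if $L_M(w_*)\ge\max_iL_M(w_i)>-\infty$;
- *Fail*, otherwise.

Say that $M$ *cuts* a pair of points if one of its facet hyperplanes strictly separates them.

**Lemma 2.3** *Suppose $W$ fits $p$. If the compound probe returns Hit, then $p\in M$. If it returns Miss, then $p\notin M$. If it returns Fail, then $M$ cuts some pair $v_i,v_{i'}$.*

**Proof.** After a Hit, every $v_i$ lies in $M$, and so does $p$ by convexity. In the other two cases $m=\max_iU_M(w_i)$ is positive.

After a Miss, $U_M(w_*)>m/2$. We have
$$w_*=(p,1)+\sum_i(1-\beta_i/b_i)\,w_i ,$$
and each coefficient $1-\beta_i/b_i$ lies in $[0,\eta]$. Therefore
$$m/2<U_M(w_*)\le U_M(p,1)+(d+1)\eta m=U_M(p,1)+m/2 .$$
So $U_M(p,1)>0$, which means $p\notin M$.

After a Fail, $U_M(w_*)<m$. Choose a linear form $f(x,z)=\langle a,x\rangle-z$, with $a\in F(M)$, and an index $i$ such that $f(w_i)=m$. Since $f(w_*)<m$, some $f(w_{i'})$ is negative. The hyperplane $\langle a,x\rangle=1$ then strictly separates $v_i$ from $v_{i'}$. □

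A Hit or a Miss is thus correct for every model and for every point that the frame fits. We next show that few frames are needed and that failures are rare.

**Lemma 2.4** *Given $T\subseteq S$ and $r\ge2$, we can compute in polynomial time a set $\mathcal W(T)$ of $(r\sigma)^{O(1)}$ frames such that every $p\in P$ is fitted by one of them, and each of them returns Fail on at most $|T|/r$ models of $T$.*

**Proof.** Consider the pairs of points of $V$ that are cut by more than $|T|/(r(d+1)^2)$ models of $T$. The greedy net gives $T_0\subseteq T$, of size $O(r\log(k\sigma))=O(r\sigma)$, such that each of these pairs is cut by a member of $T_0$. The facet hyperplanes of $T_0$ and of the box form an arrangement with $(r\sigma)^{O(1)}$ vertices.

Each $p\in P$ lies in a closed cell of this arrangement inside the box. By Carathéodory's theorem, $p=\sum_i\beta_iv_i$ is a convex combination of affinely independent vertices of that cell, with all $\beta_i>0$. No pair $v_i,v_{i'}$ is cut by a member of $T_0$. Hence at most $|T|/r$ models of $T$ cut any of these pairs.

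By Cramer's rule, $\beta_i\ge2^{-O(\sigma)}$. Round $\beta_i$ up to the nearest number $b_i$ of the form $m2^{-e}$, where $m,e$ are integers and $2d+2\le m\le4d+4$. Then $b_i\le(1+\eta)\beta_i$, and $b_i$ has $O(\sigma)$ possible values.

Let $\mathcal W(T)$ consist of the distinct frames obtained in this way. There are $(r\sigma)^{O(1)}$ of them, and Lemma 2.3 bounds their failures. □

### 2.2 The "Compound Probe" Strategy

Define $\mathrm{Search}(T,j)$ as follows. If $T$ is pure, succeed. Otherwise, if $j=0$, give up. Otherwise try each frame of $\mathcal W(T)$, and split $T$ into three parts according to the outcome of the compound probe. Succeed if, for some frame, $\mathrm{Search}(\cdot,j-1)$ succeeds on all three parts. The frames are computed afresh for each $T$.

**Lemma 2.5** *Let $S$ be a centered library of convex polytopes, possibly degenerate, and let $h\ge1$. In time $\sigma^{O(h)}k^{O(1)}$ we can either conclude that $\mathrm{opt}(S)>h$ or build a tree of height $O(h\log\sigma)$.*

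**Proof.** We claim that $\mathrm{Search}(T,a+b)$ succeeds whenever $\mathrm{opt}(T)\le a$ and $|T|\le r^b$, for integers $a,b\ge0$. We use induction on $a+b$.

If $T$ is pure, there is nothing to prove. Otherwise $a,b\ge1$. Let $p\in P$ be the first probe of an optimal tree for $T$, and take a frame that fits $p$. By Lemma 2.3, the Hit part and the Miss part each lie within one branch of the optimal tree. So each has optimum at most $a-1$ and size at most $r^b$. The Fail part has optimum at most $a$ and size at most $r^{b-1}$. The induction hypothesis applies to all three parts, which proves the claim.

Take $r=\lceil k^{1/h}\rceil$ and run $\mathrm{Search}(S,2h)$. By the claim, it succeeds if $\mathrm{opt}(S)\le h$. Since $r^h\le2^hk$, it makes $(r\sigma)^{O(h)}=\sigma^{O(h)}k^{O(1)}$ calls. On success, expand each compound probe into ordinary probes, keeping only the nodes that some model reaches. The resulting tree has at most $k$ leaves and height $O(h\log\sigma)$. □

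**Proof of Theorem 2.2.** We may assume that $S$ is not pure. Apply Lemma 2.5 for $h=1,2,\dots,\lfloor\lg k/\lg\sigma\rfloor$. Since $\sigma^h\le k$, this takes polynomial time. If some run succeeds, the first one has $h\le\mathrm{opt}(S)$, and we use its tree. Otherwise $\mathrm{opt}(S)>\lg k/\lg\sigma$, and we use the tree of Lemma 2.1. □

**Remark.** Without a common point, the only additional loss comes from stabbing. Suppose that $S$ is convex and non-degenerate, and that any models with a common point have a common interior point. Suppose also that minimum stabbing sets for subsets of $S$ can be approximated within $\rho$. The all-miss path of an optimal tree stabs all classes but one [3, Lemma 2.1]. So we can find at most $\rho\cdot\mathrm{opt}(S)$ points that stab all classes but one. Probe them in turn, and apply Theorem 2.2 after the first hit. This gives the factor $\rho+O(\log\sigma)$.

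## 3 The Non-Convex Case

Without convexity we cannot detect errors as they occur. Instead we correct them in successive phases.

**Theorem 3.1** *Let $S$ be a centered, non-degenerate library of simple polygons with at most $s$ sides each. A decision tree of height $O(\sqrt{\log k}+\log s)\cdot\mathrm{opt}(S)$ can be built in polynomial time.*

**Proof.** We first show how, given $h\ge1$, to conclude that $\mathrm{opt}(S)>h$ or to build a tree of height at most $2h^2$.

Let $\psi(T)$ be the number of pairs of models in $T$ from different classes, and suppose $\psi(T)>0$. Give each model of $T$ a weight equal to the number of such pairs that contain it. The total weight is $2\psi(T)$. The *distance* between two probes is the weight of the models on which they differ.

Put $r=2h\lceil k^{1/h}\rceil$. The greedy net gives a set $T_0$ of $O(r\log(ks))$ models such that any two points of $P$ at distance more than $2\psi(T)/r$ differ on some member of $T_0$. Group the points of $P$ by their answers on $T_0$, and let $Q$ contain one representative of each group. Counting faces in an arrangement of lines gives $|Q|=O((s|T_0|)^2)$.

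Suppose $\mathrm{opt}(T)\le h$. Replace each probe of an optimal tree by its representative, and let $T'$ be the set of models reaching some leaf of the new tree. Call a model of $T'$ *misrouted* if, somewhere on the path to that leaf, it answers the original probe and the representative differently. The other models of $T'$ reach one leaf of the original tree, so they form a pure set. Every pair counted by $\psi(T')$ therefore contains a misrouted model. Hence
$$\psi(T')\le h\cdot 2\psi(T)/r\le\psi(T)/k^{1/h}.$$

A recursive search with $(2|Q|)^{O(h)}$ calls finds a tree of height at most $h$ over $Q$ whose leaves all satisfy this bound, if one exists. If none exists, then $\mathrm{opt}(S)>h$. Otherwise we repeat the construction at every impure leaf. Since $\psi(S)<k^2$, all leaves are pure after $2h$ phases, and each phase treats at most $k$ sets. Apart from a polynomial factor, the total time is $(sh\log k)^{O(h)}$.

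This time is polynomial for $h\le\lg k/(\sqrt{\lg k}+\lg s)$. Try these values in increasing order. The first success gives height at most $2h^2\le2\sqrt{\lg k}\cdot\mathrm{opt}(S)$. If there is no success, the tree of Lemma 2.1 is within the stated factor. □

## 4 Lower Bounds

For a centered, non-degenerate library, Lemma 2.1 shows that an optimal tree can be found by exhaustive search to depth $\lceil\lg k\rceil$. This takes quasi-polynomial time, so NP-hardness is not to be expected. We use exponential-time hypotheses instead.

In the *gap problem* we are given a 3-CNF formula with $n$ variables, each occurring in at most $\Delta$ clauses. We must decide whether the formula is satisfiable or *far*, meaning that every assignment violates at least $\gamma n$ clauses.

- Gap-ETH [12, 21], in its standard bounded-occurrence form, asserts that for some constants $\gamma,\Delta,\delta_0>0$ the gap problem has no $O(2^{\delta_0n})$-time algorithm.
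- ETH asserts that 3-SAT needs time exponential in the number of variables. By sparsification [15] and Dinur's PCP theorem [11], it implies that for some constants $\gamma,\Delta,a$ the gap problem has no $O(2^{n/\lg^an})$-time algorithm.

Constants below may depend on $\gamma$ and $\Delta$.

### 4.1 From Set Systems to Polygons

We adapt the construction in [3, Theorem 3.1], in which a polygon encodes a set by small bumps. We remove its degeneracy by scaling, and we must show that the scaling does not help the prober.

**Lemma 4.1** *Let $\mathcal B$ be a family of subsets of $X=\{0,\dots,N-1\}$, each a union of at most $m$ intervals, where $m\ge1$. Let $k>|\mathcal B|$. In time polynomial in $k$ and $N$ we can build two centered, non-degenerate, two-class libraries of $k$ polygons with $O(\log kN)$-bit coordinates. The first consists of convex polygons with at most $N+3$ sides, and the second of star-shaped polygons with $O(m)$ sides. Both have the following properties.*

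*(a) If $Y\subseteq X$ is contained in no member of $\mathcal B$, then $\mathrm{opt}\le|Y|$.*

*(b) If every set of at most $2j$ elements of $X$ is contained in a member of $\mathcal B$, and $2^j(|\mathcal B|+1)\le k$, then $\mathrm{opt}>j$.*

**Proof.** Let $C=10(N+1)^2$. Take $\kappa=2$ for the first library and $\kappa=0$ for the second. For $B\subseteq X$ and integers $-1\le a\le N$, put
$$\varphi_B(a)=C+\kappa a^2+\begin{cases}1&\text{if }a\in X\setminus B,\\0&\text{otherwise.}\end{cases}$$
Let $\Pi_B$ be the polygon with vertices $(a,1)/\varphi_B(a)$, in order of $a$, followed by $(0,-1)$. It is star-shaped about the origin, which is an interior point. The rays through its vertices divide the plane into *sectors* that do not depend on $B$.

The edge from $a$ to $a+1$ lies on the line $\alpha x+\beta y=1$, where $\alpha=\varphi_B(a+1)-\varphi_B(a)$ and $\beta=\varphi_B(a)-a\alpha>0$. If $\kappa=2$, then $\varphi_B$ has positive second differences. All vertices then lie on the origin's side of each such line, and $\Pi_B$ is convex. If $\kappa=0$, runs of equal values of $\varphi_B$ give collinear vertices, so $\Pi_B$ has $O(m)$ sides.

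Make a list consisting of $X$, colored blue, followed by the members of $\mathcal B$, colored red. Let $B_0,\dots,B_{k-1}$ run through this list cyclically. Model $t$ is $\lambda_t\Pi_{B_t}$, with the color of $B_t$, where $\lambda_t=1+t/(4Ck)$.

The values of $\varphi_B$ are integers below $2C$, so two different values have ratio more than $1+1/(2C)$. Hence the $k$ models meet each of the rays in distinct boundary points. If two models shared a boundary segment, they would have the same edge in some sector, and so the same boundary points on its two rays. Thus the library is non-degenerate.

For (a), the point $(a,1)/(C+\kappa a^2+\tfrac12)$, for $a\in X$, lies in model $t$ exactly when $a\in B_t$. Probe these points for all $a\in Y$. The model is blue exactly when all of them hit.

For (b), an adversary maintains a set $A\subseteq X$, initially empty, and an interval $J$ of indices, initially all of them. The invariant is that every model $t\in J$ with $A\subseteq B_t$ agrees with the answers given so far.

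Given a probe $p$, the adversary takes a sector containing $p$ and adds to $A$ the at most two elements of $X$ whose rays bound it. In this sector, every model with $A\subseteq B_t$ coincides with $\lambda_t\Pi_X$. The truth of $p\in\lambda_t\Pi_X$ is monotone in $t$, so it is constant on a subinterval containing at least half of $J$. The adversary gives that answer and shrinks $J$ to that subinterval.

After at most $j$ probes, $|A|\le2j$ and $|J|\ge|\mathcal B|+1$. So $J$ contains a blue index and a red index $t$ with $A\subseteq B_t$. Both classes remain possible. □

### 4.2 Short Refutations

Fix a formula and an integer $D$ with $2\le D\le n$. Put
$$u=\lceil n/D\rceil,\qquad g=\min(D,u),\qquad \mu=\lceil D/u\rceil\le2D/g .$$
Divide the variables into $u$ *variable blocks* of size at most $D$.

Divide the clauses into $4\Delta u+1$ *clause blocks* of size at most $D$, so that at most $\mu$ clauses of any clause block meet any one variable block. This can be done greedily. When a clause is to be placed, at most $\Delta u$ clause blocks are full. Each of the at most three variable blocks that it meets rules out at most $\Delta D/\mu\le\Delta u$ more.

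A *label* of a variable block is an assignment to its variables. A label of a clause block is an assignment to the variables of its clauses that satisfies those clauses. Let $X$ be the disjoint union of the label sets, ordered block by block. Then $N=|X|=O(u8^D)$.

A clause block and a variable block are *adjacent* if they have a variable in common. A choice of one label from each of several blocks is *consistent* if the labels of adjacent blocks agree on their common variables. A satisfying assignment gives a consistent choice $Y$ on all the blocks, and $|Y|=O(u)$.

We show that, for a far formula, any small set of labels can be refuted on a few blocks. Let $c=\gamma/(8\Delta)$.

**Lemma 4.2** *Suppose the formula is far, $\ell\ge2$ is an integer, and $A\subseteq X$ has at most $c\ell u$ elements. Then there is a set $I$ of blocks such that:*

- *each block of $I$ has at most $\ell$ labels in $A$;*
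- *$I$ has at most $q=O(u\lg^2\ell/g)$ blocks and at most $e=O(u\lg^4\ell/g)$ adjacent pairs;*
- *there is no consistent choice of labels from $A$ on $I$.*

**Proof.** If some block has no label in $A$, take that block alone. Otherwise, call a block *light* if it has at most $\ell$ labels in $A$. At most $cu$ blocks are not light.

A *state* assigns to each light variable block $j$ a set $A_j$ of its labels. Initially, $A_j$ consists of all its labels in $A$. Block $j$ is *dead* if $A_j$ is empty, and *living* otherwise. The state is *final* if at least $cu$ blocks are dead. To *apply* a label of a clause block is to delete from every $A_j$ the labels that disagree with it.

Consider a state that is not final. Call a clause *active* if its own block is light and all the variable blocks that it meets are light and living. At most $2cu\Delta D\le\gamma n/2$ clauses are inactive.

Form a random assignment by choosing uniformly from each nonempty $A_j$, and set the other variables to false. Since the formula is far, this assignment violates at least $\gamma n/2\ge\gamma uD/4$ active clauses. Call a clause block *useful* if the expected number of its violated active clauses is at least $\gamma D/(40\Delta)$. There are at most $5\Delta u$ clause blocks, so those that are not useful contribute at most $\gamma uD/8$. Hence at least $\gamma u/8$ blocks are useful, which is a constant fraction of the clause blocks. Every useful block is light.

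Apply any label of a useful block, and let $f_j$ be the fraction deleted from the living set $A_j$. The label satisfies all clauses of its block. So if the random assignment violates an active one, then its label on some variable block meeting that clause is deleted. Each variable block meets at most $\mu$ of these clauses, so
$$\mu\sum_jf_j\ge\frac{\gamma D}{40\Delta},\qquad\text{and hence}\qquad\sum_jf_j=\Omega(g).$$
The potential $\sum_{j\text{ living}}(1+\ln|A_j|)$ starts at most $u(1+\ln\ell)$, and it drops by at least $\sum_jf_j$. Thus at most $\tau=O(u\lg\ell/g)$ such applications can be made in succession.

Now draw $q_0=\lceil C_1\tau\lg\ell\rceil$ clause blocks and $q_0$ variable blocks, uniformly and independently, where $C_1$ is a large constant. For each $z\in\{1,\dots,\ell\}^\tau$ define a *run* as follows. Scan the drawn clause blocks in order. Whenever the state is not final and the current block is useful, apply one of its labels in $A$. In the $i$-th application use the $z_i$-th such label, or the last one if there are fewer.

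Fix $z$. While the state is not final, each draw is useful with probability bounded below by a constant. By the Chernoff bound, the run ends in a final state except with probability $2^{-\Omega(q_0)}$. In that case some drawn variable block is dead, except with probability $(1-c)^{q_0}$. Take a union bound over the $\ell^\tau$ choices of $z$. For large $C_1$, with probability more than $1/2$, every run kills a drawn variable block.

Each clause block is adjacent to at most $3g$ variable blocks. By Markov's inequality, with probability at least $1/2$ there are at most $6q_0^2g/u$ adjacent pairs of drawn blocks. Fix draws for which both events occur, and let $I$ consist of the drawn light blocks. The size bounds follow.

Suppose there were a consistent choice from $A$ on $I$. Some run applies only the chosen labels. That run never deletes the chosen label of a variable block in $I$. It therefore kills no drawn block, a contradiction. □

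Call a family $\mathcal B$ of subsets of $X$ *faithful* if it has two properties:

- if the formula is satisfiable, no member contains $Y$;
- if the formula is far, every set of at most $c\ell u$ labels lies in some member.

**Lemma 4.3** *There are faithful families $\mathcal B_1$ and $\mathcal B_2$ with*
$$|\mathcal B_1|\le2^{O(u+q\ell D)},\qquad|\mathcal B_2|\le2^{O(u+e\ell\lg(\ell D))}.$$
*Each can be listed in time polynomial in $N$ and its size bound. Every member of $\mathcal B_1$ is a union of $O(q\ell)$ intervals.*

**Proof.** For $\mathcal B_1$, take any set $I$ of at most $q$ blocks, together with a list of at most $\ell$ labels for each, such that the lists admit no consistent choice. The corresponding member consists of the listed labels and all labels of blocks outside $I$. It cannot contain $Y$. Lemma 4.2 gives the second property, and the bounds are immediate.

For $\mathcal B_2$, take any set $I$ with at most $e$ adjacent pairs. For each such pair, take one of the first $\ell^2D+1$ primes. The *fingerprint* of a label records one residue for each adjacent pair in $I$ that contains its block. This residue is the label's restriction to the common variables, read as a binary integer, modulo the pair's prime.

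Take a list of at most $\ell$ fingerprints for each block of $I$, such that no choice from the lists gives equal residues on every adjacent pair. The corresponding member consists of the labels with listed fingerprints and all labels of blocks outside $I$. Again it cannot contain $Y$.

Suppose the formula is far and $|A|\le c\ell u$. Take $I$ from Lemma 4.2. For each adjacent pair, the restrictions of the labels in $A$ have at most $\ell^2$ nonzero differences across the pair. Each difference has at most $D$ prime factors. So some permitted prime divides none of them, and equality of residues then means agreement. Listing the fingerprints of the labels in $A$ gives a member that contains $A$.

A member is specified by $O(1)$ bits per block and $O(\ell\lg(\ell D))$ bits per adjacent pair. The condition on its lists can be checked by trying at most $\ell^{2e}$ choices. □

### 4.3 The Reductions

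**Theorem 4.4** *Assume Gap-ETH. Let $\sigma=\sigma(k)$ be computable in polynomial time, with $\lg^3k\le\sigma\le k^{1/(\lg\lg k)^6}$ for large $k$. Consider centered, non-degenerate, two-class libraries of convex polygons, each described by at most $\sigma$ bits. For all constants $b\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C_2$ such that no $O(k^b)$-time algorithm distinguishes*
$$\mathrm{opt}\le C_2\,\frac{\lg k}{\lg\sigma}\qquad\text{from}\qquad\mathrm{opt}\ge(1-\varepsilon)\lg k .$$
*In particular, no polynomial-time algorithm achieves the factor $o(\log\sigma)$.*

**Proof.** Let $\delta\in(0,1)$ be a small constant, and let $n$ be large. Put
$$K=\lceil\delta n\rceil,\qquad k=2^K,\qquad D=\lfloor(\lg\sigma)/10\rfloor,\qquad\ell=\lceil2K/(cu)\rceil .$$
Since $D\to\infty$, we have $u=o(K)$. It follows that $\ell\ge2$ and $\ell u=O(K)$. Also $\ell=O(D)$, because $K\le uD$.

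The upper bound on $\sigma$ gives $u\ge K/D\ge\lg^6K$. Hence $g\ge\lg^6D$, and
$$\lg(|\mathcal B_2|+1)=O\!\left(u+K\lg^5D/g\right)=o(K).$$

Apply the convex construction of Lemma 4.1 to $\mathcal B_2$. Each polygon has $O(u8^D)=o(K\sigma^{0.3})$ vertices of $O(K)$ bits. Since $K^2\le\sigma^{2/3}$, it is described by at most $\sigma$ bits.

If the formula is satisfiable, then $\mathrm{opt}=O(u)=O(K/(\delta\lg\sigma))$ by Lemma 4.1(a). If it is far, Lemma 4.1(b) applies with $j=\lfloor(1-\varepsilon)K\rfloor$, because $2j\le c\ell u$. This gives $\mathrm{opt}\ge(1-\varepsilon)K$.

The reduction takes time $k^{O(1)}$, with an exponent independent of $\delta$. An $O(k^b)$-time algorithm would thus solve the gap problem in time $2^{O(b\delta n)}$. For small $\delta$ this contradicts Gap-ETH. □

The open problem of [3] can be settled under the weaker hypothesis.

**Corollary 4.5** *Assume ETH, and fix $\varepsilon\in(0,1)$. For centered, non-degenerate, two-class libraries of convex polygons, no polynomial-time algorithm distinguishes $\mathrm{opt}\le(\lg\lg k)^{O(1)}$ from $\mathrm{opt}\ge(1-\varepsilon)\lg k$. In particular, an optimal tree cannot be found in polynomial time.*

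**Proof.** Repeat the preceding proof with $K=\lceil n/\lg^{a+1}n\rceil$ and $\sigma=\lfloor k^{1/(\lg\lg k)^6}\rfloor$. Now $u=\Theta(\lg^{a+7}K)=o(K)$, and the estimates on $\ell$, $g$ and $|\mathcal B_2|$ are unchanged. A satisfiable formula gives $\mathrm{opt}=O(u)$, and a far formula gives $\mathrm{opt}\ge(1-\varepsilon)K$. Time $k^{O(1)}$ is $O(2^{n/\lg^an})$. □

**Theorem 4.6** *Assume Gap-ETH. No polynomial-time algorithm achieves the factor $o(\sqrt{\log k}/(\log\log k)^2)$ for centered, non-degenerate, two-class libraries of star-shaped polygons with at most $\sqrt{\lg k}$ sides and $O(\log k)$-bit coordinates.*

**Proof.** Put $K=\lceil\delta n\rceil$ and $k=2^K$ as before. Take
$$D=\lceil\sqrt n\rceil,\qquad\ell=\lfloor\zeta\sqrt n/\lg^2n\rfloor,$$
where the constant $\zeta>0$ is small in terms of $\delta$. Then $u$ and $g$ are $\Theta(\sqrt n)$, and $q=O(\lg^2n)$. For small $\zeta$ and large $n$,
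$$\lg(|\mathcal B_1|+1)=O(\sqrt n+\zeta n)\le K/2 .$$

Apply the star-shaped construction of Lemma 4.1 to $\mathcal B_1$. Each polygon has $O(q\ell)=O(\zeta\sqrt n)\le\sqrt K$ sides. Since $N\le k$, the coordinates have $O(K)$ bits.

A satisfiable formula gives $\mathrm{opt}=O(u)$. For a far formula, take $j=\lfloor c\ell u/2\rfloor$, which is at most $K/2$ for large $n$. Lemma 4.1(b) gives $\mathrm{opt}=\Omega(\ell u)$.

For each fixed $\delta$, the ratio between the two cases is $\Omega(\ell)=\Omega(\sqrt{\log k}/(\log\log k)^2)$. Choosing $\delta$ small in terms of the algorithm's exponent again contradicts Gap-ETH. □

**Remark.** Use Theorem 4.6 when $\lg s\le\sqrt{\lg k}$, and Theorem 4.4 with $\sigma=s$ otherwise. Together they show that, under Gap-ETH, Theorem 3.1 is optimal up to $O((\log\log k)^2)$ for $\sqrt{\lg k}\le s\le k^{1/(\lg\lg k)^6}$.

## 5 Conclusions

For non-degenerate libraries with a common interior point, the complexity of one model controls how well a probing strategy can be planned. Under Gap-ETH, and in the ranges stated, the best polynomial-time factor is $\Theta(\log\sigma)$ for convex polygons. For simple polygons it is $\sqrt{\log k}+\log s$, up to $O((\log\log k)^2)$. Several questions remain:

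- Can the factor for convex $s$-gons be made $O(\log s)$, independently of the length of the coordinates? In particular, is there a constant factor for triangles?
- Can the $(\log\log k)^2$ gap for simple polygons be closed?
- Lemma 2.5 allows degeneracy, but its running time is polynomial only when the optimum is small. What is the best polynomial-time factor for degenerate convex libraries with short descriptions?
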